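\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\x}{\mathbf x}
\newcommand{\ee}{\mathbf e}
\newcommand{\QM}{\operatorname{QM}}
\newcommand{\im}{\operatorname{Im}}

\title{Every Real Number at Least Two Is a Convergence Exponent\\ of the Moment--SOS Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponents of the power laws that occur as convergence
rates of the moment--sum-of-squares (SOS) hierarchy. For every real
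$\alpha\ge2$ there is an Archimedean problem in three variables, with
real coefficients, five constraints and a linear objective, whose
Putinar and Schm\"udgen relaxations of degree $d$ both have error
$d^{-\alpha+o(1)}$. Smaller exponents are excluded by the known universal
bound. We also determine the possible worst-case exponents of a fixed
Archimedean constraint system, taken over normalized objectives of degree
at most $D$. For $D\ge4$ and full-dimensional sets in at least three
variables, they form exactly the interval $[2,4]$. In two variables,
we give a one-parameter family of degree six along which the exponent
varies continuously and takes every value in $(11/2,6)$. The proofs
express these rates through a Phragm\'en--Lindel\"of index of a nonconvex
real cone, and build certificates by iterating polynomial self-maps of
its intersection with the unit disk.
\end{abstract}

\section{Introduction}\label{sec:intro}

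\subsection{The convergence-exponent problem}
By Putinar's theorem~\cite{Putinar}, the moment--SOS
hierarchy~\cite{Lasserre} converges for every Archimedean system of
constraints. Its slowest possible rate is now known: the error in degree
$d$ is $O(d^{-2}\log^4d)$, and this is sharp~\cite{ZhaoGan,Optimal}.
Under the linear independence constraint qualification (LICQ), the sharp
bound is $O(d^{-4})$~\cite{Optimal}. These theorems describe the worst
members of two large classes. We ask \emph{which rates a fixed problem,
or a fixed constraint system, can have}.

Let $\M=\QM(g_0,\ldots,g_m)$ be an Archimedean quadratic module with
specified generators and nonempty feasible set
$K=\{g_0\ge0,\ldots,g_m\ge0\}\subseteq\R^n$. Its truncation $\M_d$
consists of the sums $\sigma+\sum_i\sigma_ig_i$ with SOS multipliers in
which every term has degree at most $d$. We call $d$ the \emph{budget} of
such a certificate. The preordering $\PP$ is regarded as the quadratic
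module generated by the squarefree products of the $g_i$, so
Schm\"udgen's hierarchy is a special case. With $\|f\|_1$ the sum of the
absolute values of the coefficients, put
\[
 e_d(f;\M)=\inf\{\varepsilon>0:f-\min_Kf+\varepsilon\in\M_d\},\qquad
 E_{d,D}(\M)=\sup_{\deg f\le D,\ \|f\|_1\le1}e_d(f;\M).
\]
We say that $f$ has \emph{convergence exponent} $\alpha\in\R$ if
$e_d(f;\M)=d^{-\alpha+o(1)}$ as $d\to\infty$. We say that $\M$ has
\emph{worst-case exponent} $\alpha$ in degree $D$ if
$E_{d,D}(\M)=d^{-\alpha+o(1)}$. In terms of the positivity margin
$\delta$, exponent $\alpha$ means that the optimal certificate degree is
$\delta^{-1/\alpha+o(1)}$.

Our examples come from one family. For $\x=(x_1,x_2)$ write
\[
 \rho=x_1^2+x_2^2,\qquad P=x_1^3-3x_1x_2^2 .
\]
Given $0<\theta<\pi/6$ and a rational number $w=p/q>1$ in lowest terms, set
\begin{equation}\label{eq:generators}
 g_0=1-\rho,\quad g_1=\rho P,\quad g_2=P^2-\cos^2(3\theta)\,\rho^3,
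 \quad g_3=\rho y,\quad g_4=\rho^p-y^{2q}.
\end{equation}
Let $\M_\theta=\QM(g_0,g_1,g_2)\subseteq\R[\x]$ and
$\M_{\theta,w}=\QM(g_0,\ldots,g_4)\subseteq\R[\x,y]$, with preorderings
$\PP_\theta$ and $\PP_{\theta,w}$. Their feasible sets are
\[
 K_\theta=\Gamma_\theta\cap\{|\x|\le1\},\qquad
 K_{\theta,w}=\{(\x,y):\x\in K_\theta,\ 0\le y\le|\x|^w\},
\]
where
\[
 \Gamma_\theta=\{s(\cos\varphi,\sin\varphi):s\ge0,\ \cos3\varphi\ge\cos3\theta\}
\]
is a union of three equally spaced sectors of opening $2\theta$. Both
modules are Archimedean, both sets are the closures of their interiors,
and the constraints \eqref{eq:generators} satisfy LICQ at every feasible
point except the origin.

\begin{theorem}[Exponents of fixed problems]\label{thm:fixed}
For every real $\alpha\ge2$ there are $\theta$ and $w$ such that
\[
 e_d(y;\M_{\theta,w})=d^{-\alpha+o(1)},\qquad
 e_d(y;\PP_{\theta,w})=d^{-\alpha+o(1)}.
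\]
Consequently, a real number is the convergence exponent of some
Archimedean problem with real coefficients if and only if it is at
least $2$.
\end{theorem}

\begin{theorem}[Exponents of fixed constraint systems]\label{thm:uniform}
\leavevmode
\begin{enumerate}
\item[(i)] For every real $\alpha\in[2,4)$ there are $\theta$ and $w$
such that $E_{d,D}(\PP_{\theta,w})=d^{-\alpha+o(1)}$ for every fixed
$D\ge1$.
\item[(ii)] Fix $D\ge4$. Among Archimedean modules in $n\ge3$ variables
whose feasible set has nonempty interior, the worst-case exponents in
degree $D$ that occur are exactly the numbers in $[2,4]$.
\end{enumerate}
\end{theorem}

A continuum of exponents already appears in the plane, with all degrees
fixed.

\begin{theorem}[A planar family]\label{thm:planar}
There is $\theta_*\in(0,\pi/6]$ such that, for $0<\theta<\theta_*$, the
cubic $P$ has the same convergence exponent $\alpha(\theta)$ over
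$\M_\theta$ and over $\PP_\theta$. The function $\alpha$ is continuous
and nonincreasing, and
\[
 \lim_{\theta\downarrow0}\alpha(\theta)=6,\qquad
 \lim_{\theta\uparrow\theta_*}\alpha(\theta)=\frac{11}2 .
\]
In particular, the exponents of the members with rational coefficients
are dense in $[11/2,6]$.
\end{theorem}

\subsection{Scope and sharpness}
Effective Positivstellens\"atze are usually stated in terms of degrees,
dimensions and \L ojasiewicz exponents. These are rational numbers,
whereas Theorem~\ref{thm:planar} produces uncountably many exponents.
Hence no finite list of rational invariants determines the exact rate,
even for a cubic objective in the plane.

The parameter $\theta$ realizing a given exponent is found by the
intermediate value theorem. We have no formula for it, and we do not
exhibit a problem with rational coefficients whose exponent is provably
irrational. We prove that exponents exist in the stated examples, and
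make no such claim for arbitrary problems. The upper bounds in
Theorem~\ref{thm:uniform} use the LICQ theorem of~\cite{Optimal}, which
is announced there with a Lean certificate. The other two theorems do not
use it.

\subsection{From Chebyshev polynomials to self-maps of a cone}
The exponent two comes from the Chebyshev map
$s\mapsto(1-T_d(1-2s))/2$. This map sends $[0,1]$ into itself and expands
a neighborhood of $0$ by the factor $d^2$. At an interior point of an
interval, the best factor has order $d$.

The vertex of $\Gamma_\theta$ lies between these cases. It is an endpoint
along every line that meets the cone elsewhere, but it is interior to the
convex hull. We study polynomial maps $\x\mapsto h(\x)\x$ of degree $d$
that send $K_\theta$ into itself, and measure their best expansion at the
vertex by a power $d^{\mu(\theta)}$. It is elementary that $\mu=2$ for
three rays and that $\mu\le1$ once the cone contains a line. The main
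difficulty is to prove that $\mu$ does not simply jump from $2$ to a
smaller value.

\subsection{Proof architecture and the two indices}
Section~\ref{sec:PL} introduces a second index $\lambda(\theta)$, the
infimum of the growth orders of nontrivial nonnegative plurisubharmonic
functions that vanish on $\Gamma_\theta$. Compactness makes $\lambda$
left-continuous. The index $\mu$ is right-continuous, because a single
self-map survives a small widening of the sectors.
Section~\ref{sec:maps} proves that $\mu=1/\lambda$ whenever
$\lambda<6/11$. Both indices are then continuous in this range, and $\mu$
takes every value in $(11/6,2)$.

Section~\ref{sec:upper} turns the iterates of one self-map into
certificates with error $d^{-w\mu+o(1)}$. Section~\ref{sec:lower} proves
the lower bound $d^{-w/\lambda-o(1)}$ when $\lambda\le w/2$.
Section~\ref{sec:consequences} chooses $w$ and $\theta$.

\paragraph{Position relative to previous work.}
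Zhao and Gan~\cite{ZhaoGan} proved sharp margin bounds with powers
$\delta^{-1/2}$ and $\delta^{-1/4}$, up to logarithms, for general modules
and for the full torus. The same two powers govern the general and the
LICQ cases in~\cite{Optimal}. Theorem~\ref{thm:uniform} shows that every
real power between them is the sharp one for some constraint system. Our
lower bounds follow the pattern of~\cite{Stengle,BaldiSlot,ZhaoGan}:
bound the SOS factors on the feasible set, extrapolate, and contradict a
local obstruction. The new ingredient is the extrapolation estimate at
the vertex, together with the proof that it is optimal.
Section~\ref{sec:related} gives further comparisons.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation and conventions.}
We write $|\cdot|$ for Euclidean and Hermitian norms, $B_s$ for the open
ball of radius $s$ about the origin of $\CC^2$, and psh for
plurisubharmonic. The definitions of $\Gamma_\theta$ and $K_\theta$ are
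also used for $\theta=0$ and $\theta=\pi/6$. The weighted dilation
\[
 L_s(\x,y)=(s\x,s^wy)
\]
multiplies each of $g_1,\ldots,g_4$ by a positive constant, and maps
$K_{\theta,w}$ into itself for $0<s\le1$. Positive constants $C,c$ may
change from line to line.

\paragraph{Inequalities in a module.}
We write $F\preceq G$ if $G-F$ lies in the module under discussion. This
relation is preserved by multiplication with an SOS. If $F,G$ are SOS and
$F\preceq G$, then $F^k\preceq G^k$, because
$G^k-F^k=(G-F)\sum_iG^iF^{k-1-i}$. In a preordering, elements can be
multiplied and their budgets add. If $u,1-u\in\PP_k$ and $S$ is a
polynomial of degree at most $N\ge1$ that is nonnegative on $[0,1]$, then
$S(u)\in\PP_{O(Nk)}$ by the Markov--Luk\'acs theorem.

If a module $\M$ contains $1-v^2$ for each variable $v$, then
\begin{equation}\label{eq:domination}
 \|F\|_1+F\in\M_{2\deg F+C}\qquad\text{for every polynomial }F.
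\end{equation}
This is the coefficient domination of~\cite[Lemma~3.1]{ZhaoGan}. Indeed,
telescoping gives $1-m^2\in\M$ for each monomial $m$, and
$2(1\pm m)=(1\pm m)^2+(1-m^2)$.

\paragraph{The constraint systems.}
The module $\M_{\theta,w}$ contains $1-x_i^2$ and
$1-y^{2q}=(1-\rho^p)+g_4$. The univariate polynomial
$q(1-y^2)-(1-y^{2q})$ is nonnegative, hence SOS. So $1-y^2$ belongs to the
module as well. Thus the module is Archimedean and \eqref{eq:domination}
applies.

At a feasible point with $\x\ne0$, the constraint $g_1$ is inactive. The
gradient of $g_0$ is radial. In polar coordinates
$g_2=\rho^3(\cos^23\varphi-\cos^23\theta)$, so its gradient is angular and
nonzero where $g_2$ is active. At most one of $g_3,g_4$ is active, and its
$y$-derivative is then nonzero. This proves LICQ away from the origin.
Adding a constraint $\rho\ge c$ with $0<c<1$ gives a system that satisfies
LICQ everywhere.

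\paragraph{Known convergence rates.}
By~\cite[Theorem~1.1]{ZhaoGan}, every fixed Archimedean module satisfies
\begin{equation}\label{eq:universal}
 E_{d,D}(\M)=O(d^{-2}\log^4d)\qquad\text{for each fixed }D.
\end{equation}
By~\cite[Theorem~2.19]{Optimal}, if the gradients of the active
constraints are also linearly independent at every feasible point, then
$e_d(f;\M)=O(d^{-4})$ for each fixed $f$. Here an equality is written as
a pair $\pm g$ and its gradient is counted once. We need a uniform form of
this theorem.

\begin{lemma}[Uniform rate under LICQ]\label{lem:LICQ}
If $\M$ is Archimedean and satisfies LICQ at every feasible point, then
$E_{d,D}(\M)=O(d^{-4})$ for each fixed $D$.
\end{lemma}

\begin{proof}
The set $\mathcal F$ of all $f$ with $\deg f\le D$, $\|f\|_1\le1$ and
$f|_K\ge0$ is compact and semialgebraic. It is therefore a finite union of
images of compact nonsingular real algebraic sets $Y$ under polynomial
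maps $a\mapsto f_a$. To see this, write $\mathcal F$ as a finite union of
basic closed sets and adjoin square roots of their defining polynomials.
Then resolve singularities, use induction on the dimension for the
singular loci, and pass to graphs~\cite{BCR,Hironaka}.

Cover each $Y$ by finitely many small closed balls, such that in each ball
$Y$ is cut out by equations with independent gradients and is transversal
to the boundary sphere. Each piece $Y'$ has an Archimedean description
satisfying LICQ, and so does $Y'\times K$. Apply the quoted theorem to the
single nonnegative polynomial $(a,x)\mapsto f_a(x)$ on $Y'\times K$.
Specializing $a\in Y'$ turns the generators of $Y'$ into nonnegative
constants, and gives $f_a+Cd^{-4}\in\M_d$ with $C$ independent of $a$.
\end{proof}

\paragraph{Polynomial growth.}
Suppose a polynomial vector of degree at most $d$ has norm at most one on
a fixed real ball. The Bernstein--Walsh inequality, applied in each
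variable, bounds its norm by $e^{Cd}$ on any fixed bounded complex set,
and by $C$ within complex distance $1/d$ of the center. Taking inner
products with unit vectors shows that $C$ is independent of the number of
components. For a scalar polynomial, the coefficient norm is also at most
$e^{Cd}$.

\paragraph{Plurisubharmonic functions.}
Let $\Lambda\ge0$, and let $v\le\Lambda$ be subharmonic on $|\zeta|<R$
with $v\le0$ on $[0,R)$. Then
\begin{equation}\label{eq:slit}
 v(\zeta)\le C\Lambda\,\bigl|\im\sqrt{\zeta/R}\bigr|\qquad(|\zeta|\le R/2)
\end{equation}
with $C$ absolute. This follows by comparing $v(R\xi^2)$ with the harmonic
measure of the semicircle in each half of the unit disk.

If $u\ge0$ is psh, then $\max_{|z|\le s}u$ is a convex function of
$\log s$, hence continuous. A locally bounded sequence of nonnegative psh
functions $v_j$ has a subsequence converging in $L^1_{\rm loc}$ to a psh
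function $v$. Along it, Hartogs' lemma gives
$\limsup_j\max_Xv_j\le\max_Xv$ for each compact set
$X$~\cite[Section~3.2]{Hormander}.

Finally, we use the Ohsawa--Takegoshi extension theorem for a point, in the
weighted form of~\cite{Ohsawa}. If $u$ is psh on $\CC^2$ and
$u(a)>-\infty$, there is an entire function $F$ with
\begin{equation}\label{eq:OT}
 F(a)=e^{u(a)},\qquad
 \int_{\CC^2}|F|^2e^{-2u}(1+|z-a|^2)^{-3}\,dV\le C,
\end{equation}
where $C$ is absolute.

\section{The Phragm\'en--Lindel\"of index}\label{sec:PL}

For $0<\theta\le\pi/6$, let $\lambda(\theta)$ be the infimum of all
$\kappa>0$ for which there is a psh function $u$ on $\CC^2$ with
\begin{equation}\label{eq:PL}
 u\ge0,\qquad u\not\equiv0,\qquad u|_{\Gamma_\theta}=0,\qquad
 u(z)\le C(1+|z|)^\kappa .
\end{equation}
We show that this index is left-continuous, and that it controls
extrapolation from the cone near its vertex.

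\paragraph{Proof strategy.}
We first estimate psh functions near a single sector. This estimate lets
us pass to limits without losing the vanishing on the cone. Both main
assertions then follow by rescaling at a radius where
$s^{-\kappa}\max_{|z|\le s}u$ is largest, as in the classical method of
P\'olya peaks.

\begin{lemma}[Sector estimate]\label{lem:sector}
Let the unit vectors $\ee_1,\ee_2$ span the edges of one sector of
$\Gamma_\theta$. Let $\Lambda\ge0$, and let $u\le\Lambda$ be psh on
$B_{8s}$ with $u\le0$ on $\Gamma_\theta\cap B_{8s}$. Suppose that
$\x=\xi_1\ee_1+\xi_2\ee_2$ with $\xi_i\ge0$ and $|\x|\le s$, and that
$0<\delta\le1$. Then
\[
 u(\x+\zeta_1\ee_1+\zeta_2\ee_2)\le C\Lambda\delta
\]
with $C$ absolute, provided that for each $i$ either
$|\zeta_i|\le s\delta^2$, or else $|\zeta_i|\le s\delta$ and
$\xi_i\ge s/2$. In particular, the bound holds on the complex ball of
radius $s\delta^2\sin2\theta$ about $\x$.
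\end{lemma}

\begin{proof}
Apply \eqref{eq:slit} with $R=4s$ in the first coordinate, keeping the
second in $[0,R)$. Subtract the resulting bound and apply \eqref{eq:slit}
in the second coordinate. For $|\omega_1|,|\omega_2|\le2s$ we obtain
\[
 u(\omega_1\ee_1+\omega_2\ee_2)
 \le C\Lambda s^{-1/2}\bigl(|\im\sqrt{\omega_1}|+|\im\sqrt{\omega_2}|\bigr).
\]
The sector is acute, so $\xi_i\le s$ and we may take
$\omega_i=\xi_i+\zeta_i$. Factoring $\omega_i-\xi_i$ as a difference of
squares gives
\[
 |\zeta_i|\ge|\im\sqrt{\omega_i}|\cdot
 \max\bigl\{|\im\sqrt{\omega_i}|,\sqrt{\xi_i}\bigr\}.
\]
Under either hypothesis, $|\im\sqrt{\omega_i}|\le\sqrt{2s}\,\delta$. For
the last assertion, note that the coordinate functionals have norm
$1/\sin2\theta$.
\end{proof}

\begin{lemma}[Passage to the limit]\label{lem:limit}
Let $\theta_j\to\theta$ in $(0,\pi/6]$ and $R_j\to\infty$. Suppose that
$v_j\ge0$ is psh on $B_{R_j}$, vanishes on $\Gamma_{\theta_j}\cap B_{R_j}$,
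and satisfies
\[
 \max_{|z|\le1}v_j=1,\qquad v_j(z)\le\max\{1,|z|^\kappa\}.
\]
Then $\lambda(\theta)\le\kappa$.
\end{lemma}

\begin{proof}
Pass to a psh limit $v\ge0$ in $L^1_{\rm loc}$. It obeys the same growth
bound, and $v\not\equiv0$ by Hartogs' lemma. Given $\x\in\Gamma_\theta$,
choose $\x_j\in\Gamma_{\theta_j}$ tending to $\x$. By
Lemma~\ref{lem:sector}, $v_j\le C\delta$ on the ball of radius $c\delta^2$
about $\x_j$, with constants independent of $\delta$ and of large $j$. The
submean inequality gives $v(\x)\le C\delta$ for every $\delta\in(0,1]$.
Hence $v(\x)=0$, and $v$ satisfies \eqref{eq:PL}.
\end{proof}

\begin{proposition}[Properties of $\lambda$]\label{prop:lambda}
\leavevmode
\begin{enumerate}
\item[(i)] The function $\lambda$ is nondecreasing, and
$1/2\le\lambda\le1$.
\item[(ii)] It is left-continuous on $(0,\pi/6]$.
\item[(iii)] If $0<\kappa<\lambda(\theta)$, there is $C$ such that every psh
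function $u\le1$ on $B_1$ with $u\le0$ on $\Gamma_\theta\cap B_1$ satisfies
$u(z)\le C|z|^\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The cones increase with $\theta$, and $|\im z_1|$ satisfies
\eqref{eq:PL} with $\kappa=1$. If $u$ satisfies \eqref{eq:PL}, then
Lemma~\ref{lem:sector} at $\x=0$ gives $u(z)\le Cs^\kappa(|z|/s)^{1/2}$ for
all large $s$. As $u\not\equiv0$, this forces $\kappa\ge1/2$.

(ii) Let $\theta_j\uparrow\theta$ and $\kappa>\lim_j\lambda(\theta_j)$.
Choose $u_j$ satisfying \eqref{eq:PL} for $\theta_j$ with an exponent
smaller than $\kappa$. Put $m_j(s)=\max_{|z|\le s}u_j$, and pick $t_j>0$
with $m_j(t_j)>0$. The function $s^{-\kappa}m_j(s)$ tends to zero at
infinity, so it attains its maximum over $[t_j,\infty)$ at some $s_j$. The
functions $v_j(z)=u_j(s_jz)/m_j(s_j)$ satisfy the hypotheses of
Lemma~\ref{lem:limit}. Hence $\lambda(\theta)\le\kappa$.

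(iii) Suppose that no such $C$ exists. After taking positive parts, there
are functions $u_j\ge0$ as in the statement and radii $t_j\in(0,1/2]$ with
$t_j^{-\kappa}m_j(t_j)\to\infty$. Let $s_j$ maximize $s^{-\kappa}m_j(s)$
over $[t_j,1/2]$. Since $m_j\le1$, we have $s_j\to0$. The rescaling used in
(ii) satisfies the hypotheses of Lemma~\ref{lem:limit} with
$R_j=1/(2s_j)$. This gives $\lambda(\theta)\le\kappa$, a contradiction.
\end{proof}

\section{From plurisubharmonic growth to polynomial self-maps}\label{sec:maps}

Let $0\le\theta\le\pi/6$ and $d\ge2$. Call $h\in\R[\x]$
\emph{$d$-admissible} if
\[
 \deg h<d,\qquad h(0)>0,\qquad 0\le|\x|\,h(\x)\le1\quad\text{on }K_\theta .
\]
Then $\Psi(\x)=h(\x)\x$ maps $K_\theta$ into itself. Its $k$th iterate
$\Psi^k$ has the same form, has degree at most $d^k$, and has derivative
$h(0)^k$ times the identity at the origin. Define
\[
 \mu(\theta)=\sup\Bigl\{\frac{\log h(0)}{\log d}:
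 d\ge2,\ h\text{ is $d$-admissible}\Bigr\}.
\]

\subsection{Elementary bounds}

\begin{lemma}[Properties of $\mu$]\label{lem:mu}
\leavevmode
\begin{enumerate}
\item[(i)] Every $d$-admissible $h$ has $h(0)\le d^2$. Moreover,
$\mu(0)=2$ and $\mu(\pi/6)\le1$.
\item[(ii)] The function $\mu$ is nonincreasing, and it is right-continuous
on $[0,\pi/6)$.
\item[(iii)] For $\theta>0$ we have $\mu(\theta)\le1/\lambda(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The polynomial $s\,h(s,0)$ maps $[0,1]$ into itself, so Markov's
inequality gives $h(0)\le d^2$. The set $K_{\pi/6}$ contains the vertical
diameter of the disk, and there Bernstein's inequality gives $h(0)\le d$.

For $\theta=0$, let $T_N$ be the Chebyshev polynomial and put
\[
 g(s)=\frac{1-T_N(1-2s)}{2N^2s}.
\]
Then $g(0)=1$, and $0\le g\le1$ and $sg\le N^{-2}$ on $[0,1]$. The
polynomial $\frac12N^2\bigl(1-(1-g)^2\bigr)$ lies between $0$ and $N^2g$ on
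$[0,1]$ and has no linear term. On the three rays of $\Gamma_0$ we have
$\rho=s^2$ and $P=s^3$, where $s=|\x|$. Replacing $s^{2i}$ by $\rho^i$ and
$s^{2i+3}$ by $\rho^iP$ therefore gives a $2N$-admissible $h$ with
$h(0)=N^2/2$. Letting $N\to\infty$ shows that $\mu(0)=2$.

(ii) Monotonicity is clear. If $h$ is $d$-admissible for $\theta$ and
$\eta>0$, then by compactness $(h+\eta)/(1+2\eta)$ is $d$-admissible for
all $\theta'>\theta$ close enough to $\theta$.

(iii) Let $0<\kappa<\lambda(\theta)$, and let $F$ be the first component of
$\Psi^k$. Since $|F|\le1$ on $K_\theta$, which has interior, we have
$\log|F|\le Cd^k$ on $B_1$. Proposition~\ref{prop:lambda}(iii) improves this
to $\log|F(z)|\le Cd^k|z|^\kappa$. Cauchy's estimate at radius
$d^{-k/\kappa}$ gives $h(0)^k\le Cd^{k/\kappa}$. Let $k\to\infty$ and then
$\kappa\uparrow\lambda(\theta)$.
\end{proof}

\subsection{An entire function that decays on the cone}

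To reverse the inequality in Lemma~\ref{lem:mu}(iii), we must turn a psh
function that vanishes on the cone into an entire function that decays
there.

\paragraph{Proof strategy.}
The extension theorem gives a nonpolynomial entire function of order at
most $\kappa$ with polynomial growth on the cone. At distance $s$ from the
vertex, a derivative along the nearest edge gains a factor $s^{\kappa-1}$.
An arbitrary derivative loses at most $s^{2\kappa-1}$. No direction is
tangent to all six edges, so we multiply the six symmetric copies of one
high derivative. In the product, one derivative in six is of the good kind.
The gain exceeds the loss when $(\kappa-1)+5(2\kappa-1)<0$, that is, when
$\kappa<6/11$.

\begin{lemma}[A nonpolynomial entire function]\label{lem:entire}
If $\lambda(\theta)<\kappa<6/11$, there is an entire function $F$ on
$\CC^2$, real on $\R^2$ and not a polynomial, such that
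\begin{equation}\label{eq:F}
 \log|F(z)|\le C(1+|z|)^\kappa\quad(z\in\CC^2),\qquad
 |F(\x)|\le C(1+|\x|)^4\quad(\x\in\Gamma_\theta).
\end{equation}
\end{lemma}

\begin{proof}
Take $u$ as in \eqref{eq:PL}. Let $\mathcal H$ be the space of entire
functions with
\[
 \|F\|^2=\int_{\CC^2}|F|^2e^{-2u}(1+|z|^2)^{-3}\,dV<\infty .
\]
The submean inequality on unit balls gives the first bound in \eqref{eq:F}
for each $F\in\mathcal H$. For $\x\in\Gamma_\theta$, apply
Lemma~\ref{lem:sector} with $s=1+|\x|$, $\Lambda=Cs^\kappa$ and
$\delta=s^{-\kappa}$. It shows that $u\le C$ on the ball of radius
$cs^{1-2\kappa}$ about $\x$. The submean inequality on that ball gives
\[
 |F(\x)|\le C\|F\|\,s^{3+2(2\kappa-1)}\le C\|F\|\,s^4 .
\]

Suppose that $\mathcal H$ contains only polynomials. They have degree at
most four, because $\Gamma_\theta$ contains an open cone. By equivalence of
norms in finite dimension, $|F(a)|\le C\|F\|(1+|a|)^4$ for all
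$F\in\mathcal H$ and $a\in\CC^2$. The function in \eqref{eq:OT} has
$\|F\|\le C(1+|a|)^3$, since $1+|z-a|^2\le2(1+|z|^2)(1+|a|^2)$. Hence
$u(a)\le7\log(1+|a|)+C$ for all $a$. This contradicts
$\lambda(\theta)\ge1/2$.

So some $F\in\mathcal H$ is not a polynomial. The functions
$F(z)+\overline{F(\bar z)}$ and $\mathrm i\,(F(z)-\overline{F(\bar z)})$
are real on $\R^2$ and satisfy \eqref{eq:F}. At least one of them is not a
polynomial.
\end{proof}

\begin{proposition}[Equality of the indices]\label{prop:equality}
If $\lambda(\theta)<6/11$, then $\mu(\theta)=1/\lambda(\theta)$.
\end{proposition}

\begin{proof}
Fix $\lambda(\theta)<\kappa<6/11$ and take $F$ from Lemma~\ref{lem:entire}.
By Lemma~\ref{lem:mu}(iii), it suffices to prove $\mu(\theta)\ge1/\kappa$.

\emph{Derivative bounds.}
Fix one sector, with unit edge vectors $\ee_1,\ee_2$. As $F$ is not a
polynomial, there are integers $a,b\ge0$ with $k=a+b\ge25/(6-11\kappa)$
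such that
\[
 H=\partial_{\ee_1}^a\partial_{\ee_2}^bF
\]
satisfies $H(0)\ne0$. Let $\x\in\Gamma_\theta$ with $s=|\x|\ge1$. Apply
Lemma~\ref{lem:sector} to $\log|F|-\log(Cs^4)$ with $\Lambda=Cs^\kappa$ and
$\delta=s^{-\kappa}$. It gives $|F|\le Cs^4$ on the ball of radius
$cs^{1-2\kappa}$ about $\x$. By Cauchy's estimates,
\begin{equation}\label{eq:generic}
 |H(\x)|\le Cs^{4-k+2\kappa k}.
\end{equation}
Now suppose that $\x=\xi_1\ee_1+\xi_2\ee_2$ lies in the fixed sector, with
$\xi_1\ge\xi_2$. Then $\xi_1\ge s/2$, so the radius in the direction
$\ee_1$ can be increased to $s^{1-\kappa}$. The same holds in the direction
$\ee_2$ at the mirror point $\x'=\xi_2\ee_1+\xi_1\ee_2$. Thus
\begin{equation}\label{eq:tangent}
 |H(\x)|\le Cs^{4-k+\kappa(a+2b)},\qquad
 |H(\x')|\le Cs^{4-k+\kappa(2a+b)}.
\end{equation}

\emph{Symmetrization.}
Let $\mathfrak G$ be the dihedral group of order six that preserves
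$\Gamma_\theta$, and put
\[
 G=\prod_{\gamma\in\mathfrak G}H\circ\gamma .
\]
For every point of the cone, two distinct elements of $\mathfrak G$ send it
to a pair $\x,\x'$ as in \eqref{eq:tangent}. Use \eqref{eq:generic} for the
other four elements. For $s=|\x|\ge1$ this gives
\[
 |G(\x)|\le Cs^{24-6k+3\kappa k+8\kappa k}
 =Cs^{24-(6-11\kappa)k}\le C/s .
\]
Hence $|\x|\,G(\x)^2$ is bounded on $\Gamma_\theta$. Also $G$ is real on
$\R^2$, $G(0)=H(0)^6>0$, and $\log|G(z)|\le C(1+|z|)^\kappa$.

\emph{Truncation.}
For small $t>0$, the function $G(z/t)$ is bounded by $\exp(Ct^{-\kappa})$
on $B_2$. Its Taylor polynomial $G_t$ of a suitable degree $O(t^{-\kappa})$
therefore approximates it to within $t$ on the closed unit ball. On
$K_\theta$ we get
\[
 |\x|\,G_t(\x)^2\le2|\x|\,G(\x/t)^2+2t^2\le C_1t .
\]
So $h=G_t^2/(C_1t)$ is $d$-admissible with $d=O(t^{-\kappa})$, and
$h(0)=G(0)^2/(C_1t)$. Letting $t\downarrow0$ proves
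$\mu(\theta)\ge1/\kappa$.
\end{proof}

\subsection{Continuity and range}

\begin{theorem}[A continuum of indices]\label{thm:range}
There is $\theta_*\in(0,\pi/6]$ such that $\mu=1/\lambda$ on
$(0,\theta_*)$. On this interval $\mu$ is continuous and nonincreasing,
with limits $2$ at $0$ and $11/6$ at $\theta_*$.
\end{theorem}

\begin{proof}
Let $\theta_*=\sup\{\theta:\mu(\theta)>11/6\}$. By Lemma~\ref{lem:mu},
$\mu(\theta)\to2$ as $\theta\downarrow0$,so $\theta_*>0$. For $0<\theta<\theta_*$ we have
$\lambda(\theta)\le1/\mu(\theta)<6/11$, and
Proposition~\ref{prop:equality} gives $\mu(\theta)=1/\lambda(\theta)$. The
left side is right-continuous and the right side is left-continuous. Hence
both are continuous on $(0,\theta_*)$.

Suppose that the limit at $\theta_*$ exceeds $11/6$. Left-continuity gives
$\lambda(\theta_*)<6/11$, so $\mu(\theta_*)>11/6$ by
Proposition~\ref{prop:equality}. Since $\mu(\pi/6)\le1$, it follows that
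$\theta_*<\pi/6$. Right-continuity of $\mu$ at $\theta_*$ now contradicts
the definition of $\theta_*$.
\end{proof}

\section{From self-maps to Putinar certificates}\label{sec:upper}

Fix $0<\theta<\pi/6$ with $\mu(\theta)>0$. Admissibility is a pointwise
condition, and we now need inequalities in the module. We apply Putinar's
theorem to a single self-map. The unknown degree of that certificate
contributes only a constant factor to the budgets of all the iterates.

\subsection{Certified cutoff polynomials}

\begin{lemma}[Cutoffs at the vertex]\label{lem:cutoff}
Let $0<\nu<\mu(\theta)$. There are an integer $\Delta\ge2$, a number
$t<1/2$ with $\Delta^{-2}\le t\le\Delta^{-\nu}$, a constant $A\ge1$, and
squares $u_1,u_2,\ldots\in\R[\x]$ with the following properties. The
polynomial $\rho$ divides $1-u_j$, and
\begin{equation}\label{eq:cutoff}
 u_j\preceq1,\qquad \rho u_j\preceq t^{2j},\qquad
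 1-u_j\preceq A\,t^{-2j}\rho
\end{equation}
hold in $\M_\theta$ with budget $O(\Delta^j)$.
\end{lemma}

\begin{proof}
\emph{Choice of one map.}
Choose $\nu<\nu'<\mu(\theta)$ and a $d$-admissible $h$ with
$h(0)>d^{\nu'}$. Choose $c_0\in(0,1)$ such that $h\ge d^{\nu'}$ on
$|\x|\le c_0$, and let $\Psi(\x)=h(\x)\x$. If $\x\in K_\theta$ and
$|\x|\ge d^{-k\nu'}$, then $|\Psi^i(\x)|\ge c_0$ for some $0\le i\le k$.
Otherwise every step would expand by at least $d^{\nu'}$, giving
$|\Psi^k(\x)|\ge1$. Take $N=O(k)$ with $(1-c_0^2)^{2N}\le d^{-k\nu'}$, and
set
\[
 \chi=\prod_{i=0}^k\bigl(1-|\Psi^i|^2\bigr)^{2N},\qquad
 t=2d^{-k\nu'},\qquad \Delta=1+\deg\chi=O(kd^k).
\]
Then $\chi$ is a square, and on $K_\theta$ we have $|\x|\chi\le t/2$ and
$\chi\le1-\rho$. Each $|\Psi^i|^2$ is divisible by $\rho$. Hence
$\chi=1-\rho\psi$ for a polynomial $\psi$, and $\psi\ge1$ on $K_\theta$.
Fix $k$ so large that $t<1/2$ and $t\le\Delta^{-\nu}$. Since $\chi/t$ is
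$\Delta$-admissible, Lemma~\ref{lem:mu}(i) gives $t\ge\Delta^{-2}$.

\emph{Iteration in the module.}
Let $\Phi(\x)=t^{-1}\chi(\x)\x$ and $A>\max_{K_\theta}\psi$. The
polynomials $g_0\circ\Phi$, $\psi$ and $A-\psi$ are positive on $K_\theta$.
By Putinar's theorem they lie in $\M_\theta$, and we fix certificates for
them. The iterates of $\Phi$ are
\[
 \Phi^j(\x)=t^{-j}\chi_j(\x)\,\x,\qquad
 \chi_j=\prod_{0\le i<j}\chi\circ\Phi^i ,
\]
where $\chi_j$ is a square of degree less than $\Delta^j$. By homogeneity,
$g_1\circ\Phi^j$ and $g_2\circ\Phi^j$ are square multiples of $g_1$ and
$g_2$. Suppose that $g_0\circ\Phi^j$ has a certificate of budget $\beta_j$.
Composing the three fixed certificates with $\Phi^j$ then gives
certificates for
\[
 g_0\circ\Phi^{j+1},\qquad \psi\circ\Phi^j,\qquad A-\psi\circ\Phi^j
\]
of budget at most $\beta_j+C\Delta^j$. By induction, all these budgets are
$O(\Delta^j)$.

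\emph{The three inequalities.}
Put $u_j=\chi_j^2$. Then $t^{2j}-\rho u_j=t^{2j}g_0\circ\Phi^j$, which
proves the second inequality. Telescoping gives
\[
 1-\chi_j=\sum_{i<j}\chi_i\,(1-\chi\circ\Phi^i)
 =\rho\sum_{i<j}t^{-2i}\chi_i^3\,(\psi\circ\Phi^i).
\]
Hence $\rho$ divides $1-u_j$, and $\chi_j\preceq1$. In particular
$u_j\preceq1$. Finally,
$\chi_i^3(\psi\circ\Phi^i)\preceq A\chi_i^3\preceq A$ and
$\sum_{i<j}t^{-2i}\le t^{-2j}/3$. Therefore
\[
 1-u_j=2(1-\chi_j)-(1-\chi_j)^2\preceq A\,t^{-2j}\rho .
\]
Every step has budget $O(\Delta^j)$.
\end{proof}

\subsection{The two fixed objectives}

\begin{proposition}[Upper bounds]\label{prop:upper}
For $0<\nu<\mu(\theta)$ and rational $w>1$,
\[
 e_d(P;\M_\theta)=O(d^{-3\nu}),\qquad
 e_d(y;\M_{\theta,w})=O(d^{-w\nu}).
\]
\end{proposition}

\begin{proof}
Let $f$ be either objective. For $f=P$, take $p=w=3$ and $q=1$, and note
that $\rho^3-P^2=(3x_1^2x_2-x_2^3)^2$. In both cases the minimum of $f$ is
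zero, $\rho f$ is a generator, and $f^{2q}\preceq\rho^p$.

Put $v=u_j^p$, and split
\[
 f=f(1-v)^2+Y,\qquad Y=fv(2-v).
\]
Since $\rho$ divides $1-v$, the first term is an SOS multiple of $\rho f$.
The polynomial $v$ is a square with $v\preceq1$, so $4-(2-v)^2=v(4-v)$ lies
in the module. Using \eqref{eq:cutoff}, we find
\[
 Y^{2q}\preceq4^qf^{2q}v^{2q}\preceq4^q\rho^pv=4^q(\rho u_j)^p
 \preceq(2t^{jw})^{2q}.
\]
The univariate polynomial $2q(1+Z)-(1-Z^{2q})$ is nonnegative, hence SOS.
Substituting $Z=Y/(2t^{jw})$ shows that $Y+2t^{jw}$ lies in the module.
Thus $f+2t^{jw}$ has a certificate of budget $O(\Delta^j)$. The claim
follows from $t\le\Delta^{-\nu}$.
\end{proof}

\subsection{Arbitrary objectives}

\paragraph{Proof strategy.}
We divide $K_{\theta,w}$ into shells around the vertex. After dilation,
each shell is one of two fixed sets satisfying LICQ. Smaller shells need
local certificates of lower degree but cutoffs of higher degree, and the
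two effects balance.

\begin{proposition}[Uniform upper bound]\label{prop:uniform}
If $1<w\le2$, then $E_{d,D}(\PP_{\theta,w})\le d^{-w\mu(\theta)+o(1)}$ for
each fixed $D$.
\end{proposition}

\begin{proof}
Write $\PP=\PP_{\theta,w}$. Fix $0<\nu<\mu(\theta)$ and the data of
Lemma~\ref{lem:cutoff}. Let $\deg f\le D$, $\|f\|_1\le1$, and $f\ge0$ on
$K_{\theta,w}$. We prove that, for all large $J$,
\begin{equation}\label{eq:uniform-goal}
 f+Ct^{Jw}\in\PP_{CJ^2\Delta^J},
\end{equation}
with $C$ independent of $f$ and $J$. This suffices, because
$t\le\Delta^{-\nu}$ and $\nu$ is arbitrary.

\emph{Certificates on the shells.}
Put $r_0=1$, $r_j=2t^j$ for $j\ge1$, and
\[
 b_j^+=r_j^2-\rho\quad(0\le j\le J),\qquad
 b_j^-=\rho-\frac{t^{2j+2}}{4A}\quad(0\le j<J).
\]
Let $\NN^{(j)}$ be the quadratic module generated by $g_1,\ldots,g_4$, by
$b_j^+$ and, if $j<J$, by $b_j^-$. Its feasible set lies in $K_{\theta,w}$.
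Composition with $L_{r_j}$ turns $\NN^{(J)}$ into $\M_{\theta,w}$. For
$j<J$, it turns $\NN^{(j)}$ into one of two fixed modules that contain
$\M_{\theta,w}$ and satisfy LICQ. We claim that, for a large fixed integer
$C_0$,
\begin{equation}\label{eq:shell}
 f+C_0t^{Jw}\in\NN^{(j)}_{N_j},\qquad N_j=C_0\Delta^{J-j}
 \qquad(0\le j\le J).
\end{equation}

Write $f=f(0)+\ell(\x)+R$, where $\ell$ is the part linear in $\x$ and
independent of $y$. Since $w\le2$, we have $\|R\circ L_s\|_1\le s^w$ for
$0<s\le1$. One of the three unit vectors $\ee\in\Gamma_0$ satisfies
$\ell(\ee)\le-\|\ell\|_1/(2\sqrt2)$. For $s\le1/4$, the inequality
$f(4s\ee,0)\ge0$ gives $\sqrt2\,s\|\ell\|_1\le f(0)+16s^w$. Hence
\[
 \|f\circ L_s-f(0)\|_1\le f(0)/\sqrt2+13s^w\qquad(0<s\le1/4).
\]
With $s=r_J$, this and \eqref{eq:domination} prove \eqref{eq:shell} for
$j=J$.

Now let $j<J$ and $s=r_j$. If $\|f\circ L_s-f(0)\|_1\le f(0)$, then
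\eqref{eq:domination} gives $f\in\NN^{(j)}$ with bounded budget. Otherwise
$\|f\circ L_s\|_1\le Cs^w$. For $s\le1/4$ this follows from the last
display, and for $s>1/4$ it is trivial. Lemma~\ref{lem:LICQ} then gives a
certificate of budget $N_j$ with error at most
\[
 Ct^{jw}\Delta^{-4(J-j)}\le Ct^{jw}t^{2(J-j)}\le Ct^{Jw}.
\]
This proves \eqref{eq:shell}.

Let $\sigma_j^\pm$ be the multipliers of $b_j^\pm$ in \eqref{eq:shell},
with $\sigma_J^-=0$. In the dilated coordinates, $r_j^2\sigma_j^\pm$ is
bounded on a fixed ball on which all generators are positive. The
Bernstein--Walsh inequality and the inverse dilation give
\begin{equation}\label{eq:multiplier}
 \|\sigma_j^\pm\|_1\le r_j^{-2N_j-2}e^{CN_j}\le e^{CJN_j}.
\end{equation}

\emph{A partition of unity in the preordering.}
For $k\ge1$, consider the Bernstein polynomial
\[
 S_k(v)=\sum_{i=k+1}^{2k+1}\binom{2k+1}{i}v^i(1-v)^{2k+1-i}=v\,V_k(v).
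\]
On $[0,1]$ we have $0\le S_k\le1$, $V_k\ge0$ and $1-S_k(v)=S_k(1-v)$. For
$0\le v\le1/4$ we have $V_k(v)\le(4v(1-v))^k\le(3/4)^k$. Therefore
\[
 V_k\le4S_k+(3/4)^k\qquad\text{on }[0,1].
\]
For $1\le j\le J$, put
\[
 k_j=C_1JN_{j-1},\qquad \tau_j=(3/4)^{k_j},\qquad U_j=S_{k_j}(u_j),
\]
where the integer $C_1$ is chosen below. Then $0\preceq U_j\preceq1$ in
$\PP$. Multiply the second inequality of \eqref{eq:cutoff} by
$V_{k_j}(u_j)$ and the third by $V_{k_j}(1-u_j)$. This gives
\[
 \rho\,U_j\preceq t^{2j}(4U_j+\tau_j),\qquad
 1-U_j\preceq At^{-2j}\rho\,\bigl(4(1-U_j)+\tau_j\bigr).
\]
Since $\rho\preceq1$, it follows that
\begin{equation}\label{eq:support}
 b_j^+U_j+\tau_j\in\PP,\qquad b_{j-1}^-(1-U_j)+\tau_j\in\PP .
\end{equation}
These certificates have budget $O(k_j\Delta^j)=O(J\Delta^J)$. Define
\[
 \phi_j=U_1\cdots U_j\,(1-U_{j+1})\quad(0\le j<J),\qquad
 \phi_J=U_1\cdots U_J .
\]
Then $\sum_j\phi_j=1$. Every product $\pi$ of some of the factors of
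$\phi_j$ satisfies $0\preceq\pi\preceq1$. Put
$\epsilon_j=(3/4)^{C_1JN_j}$. From \eqref{eq:support} and $b_0^+=g_0$ we
obtain
\[
 \phi_j\in\PP,\qquad \phi_jb_j^\pm+\epsilon_j\in\PP ,
\]
with budget $O(J^2\Delta^J)$, whenever $b_j^\pm$ is defined.

\emph{Summation.}
Multiply \eqref{eq:shell} by $\phi_j$ and sum over $j$. The result is
\[
 f+C_0t^{Jw}+\sum_{j=0}^J\epsilon_j(\sigma_j^++\sigma_j^-)
 \in\PP_{CJ^2\Delta^J}.
\]
By \eqref{eq:multiplier}, the last sum has coefficient norm at most
$t^{Jw}$ when $C_1$ is large. Its degree is $O(\Delta^J)$. Applying
\eqref{eq:domination} to its negative proves \eqref{eq:uniform-goal}.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

Proposition~\ref{prop:lambda}(iii) implies that a polynomial of degree $d$
that is bounded on $K_\theta$ is close to a Taylor polynomial of fixed
degree at scales somewhat below $d^{-1/\lambda}$. We extend this to
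$K_{\theta,w}$ and compare it with an obstruction in the Taylor expansion
of a certificate.

\subsection{Extrapolation at the vertex}

\begin{lemma}[Weighted vertex estimate]\label{lem:weighted}
Let $0<\kappa<\min\{\lambda(\theta),w/2\}$. There are $\beta,C>0$ with the
following property. Put
\[
 \Omega_s=\{(z,\eta)\in\CC^2\times\CC:|z|<s,\ |\eta|<\beta s^w\}.
\]
If $u\le1$ is psh on $\Omega_1$ and $u\le0$ on $K_{\theta,w}\cap\Omega_1$,
then $u\le Cs^\kappa$ on $\Omega_s$ for $0<s\le1$.
\end{lemma}

\begin{proof}
Fix $\kappa<\kappa'<\min\{\lambda(\theta),w/2\}$. Let $0<\delta\le1/2$ and
$\beta=\delta^{2w}$. Until $\delta$ is chosen, constants do not depend on
it. Fix $\eta$ with $|\eta|<\beta\delta^w$.

If $\x\in\Gamma_\theta$ and $\delta^2\le|\x|<1$, then
$\{\x\}\times[0,\beta)\subseteq K_{\theta,w}$. So \eqref{eq:slit} gives
$u(\x,\eta)\le C\delta^{w/2}$. Next, for a unit vector
$\ee\in\Gamma_\theta$, apply \eqref{eq:slit} with $R=1/2$ to
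\[
 \zeta\longmapsto u\bigl((\delta^2+\zeta)\ee,\eta\bigr)-C\delta^{w/2}.
\]
This function is at most $C\delta$ for $|\zeta|\le\delta^2$. Hence
$u(\cdot,\eta)\le C(\delta^{w/2}+\delta)$ on all of $\Gamma_\theta\cap B_1$.
Subtracting this bound and applying Proposition~\ref{prop:lambda}(iii)
gives
\[
 u\le C(\delta^{w/2}+\delta+\delta^{\kappa'})\le C\delta^{\kappa'}
 \qquad\text{on }\Omega_\delta .
\]
Choose $\delta$ so small that the right side is at most $\delta^\kappa$.
Then $\delta^{-\kappa}u\circ L_\delta$ satisfies the same hypotheses as
$u$. By induction, $u\le\delta^{j\kappa}$ on $\Omega_{\delta^j}$ for all
$j\ge0$.
\end{proof}

\subsection{Degree comparison}

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $0<\theta<\pi/6$ and $\lambda=\lambda(\theta)$. Then
$e_d(P;\PP_\theta)\ge d^{-3/\lambda-o(1)}$. If $\lambda\le w/2$, then also
$e_d(y;\PP_{\theta,w})\ge d^{-w/\lambda-o(1)}$.
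\end{proposition}

\begin{proof}
We treat both cases together, writing $f$ for the objective and $K$ for the
feasible set. In the planar case put $w=3$, $L_s\x=s\x$ and $\Omega_s=B_s$.
In both cases $f\circ L_s=s^wf$, and $f$ is a form of odd degree $m$, where
$m=3$ or $m=1$. Every generator other than $g_0$ vanishes at the origin to
order greater than $m$.

Fix $0<\kappa<\lambda$ and $\gamma>0$, and put $\tau=d^{-1/\kappa}$ and
$s=\tau^{1+\gamma}$. It suffices to show that $e_d\ge cs^w$ for large $d$.
Otherwise, along a sequence of degrees $d$, there are preordering
certificates
\begin{equation}\label{eq:lower-certificate}
 f+\varepsilon=|\boldsymbol Q_1|^2+(1-\rho)|\boldsymbol Q_2|^2+W,
 \qquad \varepsilon=o(s^w).
\end{equation}
Here $\boldsymbol Q_1,\boldsymbol Q_2$ are real polynomial vectors of
degree at most $d$. The sum $W$ of the remaining terms is nonnegative on
$K$ and vanishes at the origin to order greater than $m$.

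On $L_{1/2}K$ we have $|\boldsymbol Q_i|^2\le\frac43(f+\varepsilon)\le4$.
This set has interior, so for a suitable $C$ the psh function
\[
 (Cd)^{-1}\log\bigl(|\boldsymbol Q_i\circ L_{1/2}|/2\bigr)
\]
is at most $1$ on $\Omega_1$ and at most $0$ on $K$. By
Proposition~\ref{prop:lambda}(iii) or Lemma~\ref{lem:weighted},
$|\boldsymbol Q_i|\le C$ on $\Omega_{\tau/2}$. Thus
$\boldsymbol Q_i\circ L_s$ is bounded on a complex ball of radius
$c\tau^{-\gamma}$. Its Taylor polynomial $\boldsymbol T_i$ of degree $N$
approximates it on $K$ to within $O(\tau^{N\gamma})$. Fix $N\ge m$,
independent of $d$, so that this error is $O(s^{w/2})$.

By \eqref{eq:lower-certificate}, $|\boldsymbol Q_i\circ L_s|^2=O(s^w)$ on
$K$. The polynomials $\sigma_i=s^{-w}|\boldsymbol T_i|^2$ are therefore
uniformly bounded on $K$, and they have degree at most $2N$. After passing
to a subsequence they converge coefficientwise. Composing
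\eqref{eq:lower-certificate} with $L_s$ gives
\[
 f+\varepsilon s^{-w}\equiv\sigma_1+(1-s^2\rho)\,\sigma_2
 \qquad\text{modulo terms of degree greater than }m.
\]
In the limit, $f$ is the lowest homogeneous part of a globally nonnegative
polynomial. This is impossible because $m$ is odd.
\end{proof}

\subsection{An obstruction at interior points}

Quartic obstructions in four variables appear in~\cite{ZhaoGan,Optimal}.
When the objective may depend on $d$, three variables are enough.

\begin{lemma}[The exponent is at most four]\label{lem:four}
If $n\ge3$ and the feasible set of $\M$ has nonempty interior, then
$E_{d,4}(\M)\ge d^{-4-o(1)}$.
\end{lemma}

\begin{proof}
Discard zero generators, count $1$ as a generator, and choose a point $a$
at which all generators are positive. The polynomial
\[
 Q=1+x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2-4x_1x_2x_3
\]
is nonnegative, vanishes at $(1,1,1)$, and is not SOS~\cite{ChoiLam}. Fix
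$\gamma>0$, and put $s=d^{-1-\gamma}$ and $f_s(x)=s^4Q((x-a)/s)$. These
quartics have bounded coefficients, and their minimum on $K$ is zero for
large $d$.

Suppose that $f_s+\varepsilon=\sum_ig_i|\boldsymbol Q_i|^2$ with budget $d$
and $\varepsilon=o(s^4)$ along a sequence of degrees. The vectors
$\boldsymbol Q_i$ are bounded on a fixed real ball about $a$, hence on the
complex ball of radius $1/d$. On the real unit ball,
$\boldsymbol Q_i(a+sx)$ is $O(s^2)$ and is within $o(s^2)$ of its Taylor
polynomial $\boldsymbol T_i$ of a large fixed degree $N$. Along a
subsequence the polynomials $s^{-4}|\boldsymbol T_i|^2$ converge. Their
limits $\sigma_i$ are SOS, since the SOS cone in degree $2N$ is closed.
Then $Q=\sum_ig_i(a)\sigma_i$ is SOS, a contradiction. Hence
$E_{d,4}\ge cd^{-4-4\gamma}$ for large $d$.
\end{proof}

\section{Consequences for SOS optimization}\label{sec:consequences}

We now combine the bounds, using $e_d(f;\PP)\le e_d(f;\M)$.

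\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Take $\theta_*$ from Theorem~\ref{thm:range}. For $0<\theta<\theta_*$ we
have $\mu(\theta)=1/\lambda(\theta)$. Propositions~\ref{prop:upper}
and~\ref{prop:lower} then show that both errors are
$d^{-3\mu(\theta)+o(1)}$. So $\alpha(\theta)=3\mu(\theta)$ has the stated
properties. The angles with rational $\cos^23\theta$ are dense, which gives
the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Given $\alpha\ge2$, choose a rational $w$ with
\begin{equation}\label{eq:choice}
 \frac\alpha2<w<\frac{6\alpha}{11}.
\end{equation}
Then $w>1$ and $11/6<\alpha/w<2$. Theorem~\ref{thm:range} provides $\theta$
with $\mu(\theta)=1/\lambda(\theta)=\alpha/w$. In particular,
$\lambda(\theta)=w/\alpha\le w/2$. Propositions~\ref{prop:upper}
and~\ref{prop:lower} show that both errors are $d^{-\alpha+o(1)}$.
Conversely, \eqref{eq:universal} excludes exponents below $2$.
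\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
If $\alpha<4$, we can take $w\le2$ in \eqref{eq:choice}. With $\theta$ as
above, Proposition~\ref{prop:uniform} gives the upper bound in (i), and the
objective $y$ gives the lower bound. For (ii), every exponent lies in
$[2,4]$ by \eqref{eq:universal} and Lemma~\ref{lem:four}. Part (i) realizes
each exponent in $[2,4)$. The module $\QM(1-x_1^2-x_2^2-x_3^2)$ has
exponent $4$ by Lemmas~\ref{lem:LICQ} and~\ref{lem:four}.
\end{proof}

In every example, all generators are positive on some ball. Normalized
Lebesgue measure on that ball is strictly feasible for the moment
relaxation, so the moment and SOS values agree for large
$d$~\cite{Lasserre}. The computed rates therefore hold on both sides of the
hierarchy.

\section{Related work}\label{sec:related}

\paragraph{General degree bounds.}
Nie and Schweighofer~\cite{NieSchweighofer} made Putinar's theorem
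effective. Polynomial bounds governed by a \L ojasiewicz exponent are due to
Baldi and Mourrain~\cite{BaldiMourrain}, and were later improved, for
example in~\cite{HKVZ}. The universal bound \eqref{eq:universal} and its
sharpness are proved in~\cite{ZhaoGan} and announced, for fixed objectives,
in~\cite{Optimal}. We use it only to exclude exponents below two.

\paragraph{Rates of individual problems.}
Stengle~\cite{Stengle} used extremal polynomials to obtain a lower bound
with exponent two. Henrion and Safey El Din~\cite{HenrionSafey} proved the
sharp bound $O(d^{-2})$ for all compact univariate problems. Their use of
the Chebyshev self-map of $[0,1]$ to repair a degenerate generator is a
one-dimensional model for Proposition~\ref{prop:upper}. The product
$(1-x_1^2)(1-x_2^2)$ on the square, studied by Baldi and
Slot~\cite{BaldiSlot}, has exponent four, and the Motzkin form has exponent
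six over the preordering of the cube~\cite{Optimal}. Baldi and
Ko\v cvara~\cite{BaldiKocvara} point out that worst-case theorems leave the
behavior of a given objective unclear, and study such rates with
high-precision computations.

\paragraph{Pluripotential theory and polynomial inequalities.}
Phragm\'en--Lindel\"of conditions that compare psh functions with their
values at real points were used by H\"ormander~\cite{HormanderPL} in the
theory of partial differential equations, and were developed extensively by
Braun, Meise and Taylor. Passing from a psh weight to holomorphic functions
by the extension theorem, as in Lemma~\ref{lem:entire}, is Demailly's
device~\cite{Demailly}. Markov inequalities on sets with cusps are treated
in~\cite{PawluckiPlesniak}, and our cutoffs are analogues of the fast
decreasing polynomials of~\cite{IvanovTotik}. We do not know an earlier
source for the symmetrized derivative argument in
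Proposition~\ref{prop:equality} or for Theorem~\ref{thm:range}.

\section{Discussion}\label{sec:discussion}

In our examples the exponent is a product $w\mu(\theta)$. The factor $w$ is
algebraic: it is the weighted order of the first obstruction to an exact
certificate. The factor $\mu(\theta)$ is analytic: it measures how small a
neighborhood of the vertex a bounded polynomial of given degree can isolate.
Because a cone looks the same at every scale, a constant loss at each scale
accumulates to a change in the exponent. This is how a real coefficient can
affect more than the constant in the rate.

Nonconvexity is important for this construction. A cone contained in the
half-plane $x_1\ge0$ admits the psh function $|\im\sqrt{z_1}|$ of order
$1/2$, whatever its opening. The threshold $6/11$ comes from counting six
edges, and we have no reason to think that it is optimal.

The proof leaves open whether $\mu$ is strictly decreasing on
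$(0,\theta_*)$, and whether $\mu=1/\lambda$ beyond this interval. It also
leaves open whether a problem with rational coefficients can have an
irrational convergence exponent.

\begin{thebibliography}{99}
\bibitem{BaldiKocvara} L. Baldi and M. Ko\v cvara, Conjectures in real
algebra and polynomial optimization through high precision semidefinite
programming, arXiv:2612.07255 (2026).

\bibitem{BaldiMourrain} L. Baldi and B. Mourrain, On the effective
Putinar's Positivstellensatz and moment approximation,
\emph{Math. Program.} 200 (2023), 71--103.

\bibitem{BaldiSlot} L. Baldi and L. Slot, Degree bounds for Putinar's
Positivstellensatz on the hypercube,
\emph{SIAM J. Appl. Algebra Geom.} 8 (2024), 1--25.

\bibitem{Optimal} A. Taveira Blomenhofer, S. Gribling, D. Henrion,
M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, Optimal
degree bounds for sum-of-squares representations, arXiv:2610.24638 (2026).

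\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy,
\emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{ChoiLam} M.-D. Choi and T.-Y. Lam, Extremal positive semidefinite
forms, \emph{Math. Ann.} 231 (1977), 1--18.

\bibitem{Demailly} J.-P. Demailly, Regularization of closed positive
currents and intersection theory,
\emph{J. Algebraic Geom.} 1 (1992), 361--409.

\bibitem{HKVZ} O. Heijmans-Kuryatnikova, J. C. Vera and L. F. Zuluaga,
Degree bounds for Positivstellens\"atze of general semialgebraic sets,
arXiv:2605.15821 (2026).

\bibitem{HenrionSafey} D. Henrion and M. Safey El Din, Convergence rate of
the moment-SOS hierarchy for univariate polynomial optimization,
arXiv:2609.20544 (2026).

\bibitem{Hironaka} H. Hironaka, Resolution of singularities of an algebraic
variety over a field of characteristic zero,
\emph{Ann. of Math.} 79 (1964), 109--326.

\bibitem{HormanderPL} L. H\"ormander, On the existence of real analytic
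solutions of partial differential equations with constant coefficients,
\emph{Invent. Math.} 21 (1973), 151--182.

\bibitem{Hormander} L. H\"ormander, \emph{Notions of Convexity},
Birkh\"auser, 1994.

\bibitem{IvanovTotik} K. G. Ivanov and V. Totik, Fast decreasing
polynomials, \emph{Constr. Approx.} 6 (1990), 1--20.

\bibitem{Lasserre} J. B. Lasserre, Global optimization with polynomials and
the problem of moments, \emph{SIAM J. Optim.} 11 (2001), 796--817.

\bibitem{NieSchweighofer} J. Nie and M. Schweighofer, On the complexity of
Putinar's Positivstellensatz, \emph{J. Complexity} 23 (2007), 135--150.

\bibitem{Ohsawa} T. Ohsawa, On the extension of $L^2$ holomorphic functions
II, \emph{Publ. Res. Inst. Math. Sci.} 24 (1988), 265--275.

\bibitem{PawluckiPlesniak} W. Paw\l ucki and W. Ple\'sniak, Markov's
inequality and $C^\infty$ functions on sets with polynomial cusps,
\emph{Math. Ann.} 275 (1986), 467--480.

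\bibitem{Putinar} M. Putinar, Positive polynomials on compact
semi-algebraic sets, \emph{Indiana Univ. Math. J.} 42 (1993), 969--984.

\bibitem{Stengle} G. Stengle, Complexity estimates for the Schm\"udgen
Positivstellensatz, \emph{J. Complexity} 12 (1996), 167--174.

\bibitem{ZhaoGan} Y. Zhao and T. Gan, Sharp degree bounds for Putinar
certificates in terms of the positivity margin via analytic sums of
squares, arXiv:2610.26976 (2026).
\end{thebibliography}

\end{document}
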